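\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}\ }
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\eps{\varepsilon}
\def\E{{\bf E}}\def\P{{\rm P}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\N{{\cal N}}
\DeclareMathOperator{\Loss}{Loss}\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\LR}{LR}\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{\bf The Loss Rank of Nearest Neighbor Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Loss Rank Principle (LoRP) prefers the classifier for which the fewest labelings are fitted as well as the observed one. We ask whether it finds a good $k$ for the $k$ nearest neighbor (kNN) classifier. The answer depends on the geometry of the inputs. On a grid with cubic neighborhoods we determine the exponential growth rate of the loss rank. There LoRP is consistent in every dimension if points do not vote for themselves, and can overfit if they do. For uniform random inputs in a Euclidean cube of large fixed dimension, the rank is exponentially larger than on the grid, by a rate that does not vanish as $k\to\infty$. Consequently there is a fixed smooth distribution on which both versions of LoRP return a constant classifier with probability tending to one, and so are inconsistent. The proof finds a mean-field spin glass in the high frequencies of the kNN graph.
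\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Model selection, loss rank principle, $k$ nearest neighbors, consistency, majority rule, Ising model, discrepancy.
\end{quote}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paradot{Model selection}
The kNN classifier in $\R^d$ approaches the Bayes risk whenever $k\to\infty$ and $k/n\to0$ \cite{Sto77}, and this guarantee survives choosing $k$ by data splitting \cite[Chp.26]{DGL96}. The Loss Rank Principle of Hutter and Tran \cite{Hut07,HT10} offers another way to choose. For each $k$, count the labelings of the given inputs on which kNN makes no more training errors than on the observed labels, and take the $k$ with the smallest count. No noise model or function class is needed, and kNN is the principle's leading example.

\paradot{The question}
Does this choice of $k$ work? The consistency results of \cite{HT10} concern variable selection in linear models, and \cite{TH10} treats empirical risk minimization over fixed Donsker classes. The kNN calculation in \cite[Sec.10]{HT10} uses real responses and quadratic loss on a grid, and gives a complexity penalty of order $n/k$.

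This suggests a guess for binary labels. For large $k$, the number of labelings with at most $\ell n$ errors should be about $e^{nH(\ell)}$, where $H$ is the binary entropy, just as for a classifier that ignores the data. LoRP would then compare large values of $k$ essentially by their losses.

\paradot{Main results}
The guess is true on grids and false for random Euclidean inputs in high dimension. We write kNN$'$ for the variant in which a point does not vote for itself \cite[Sec.7]{HT10}.
\begin{itemize}
\item On the grids of \cite{HT10}, in any dimension, the rank is $e^{nH(\ell)+o(n)}$ for $1\ll k\ll n$ (Theorem \ref{thmGrid}). LoRP for kNN$'$ is consistent for every continuous label probability. LoRP for kNN can get stuck at bounded $k$ (Theorem \ref{thmCons}).
\item For uniform inputs in $[0,1]^d$, with $d$ large and fixed, there are $\ell<\frac12$ and $c>0$ such that the rank is at least $e^{n(H(\ell)+c)}$, simultaneously for all $k$ from a constant up to a constant fraction of $n$ (Theorem \ref{thmRand}).
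\item For suitable smooth label probabilities, LoRP therefore rejects all these $k$ and returns a constant classifier that is not Bayes optimal. This holds for both kNN and kNN$'$ (Theorem \ref{thmIncons}).
\end{itemize}

\paradot{Main idea}
Suppose the labels are so evenly mixed that every vote is nearly tied. The outcome at $x_i$ is then decided near the boundary of its neighborhood, and can differ between inputs that are very close. In high dimension this even mixing costs little entropy. Moreover, when $x_j$ lies near the boundary for $x_i$, then $x_i$ typically lies near the boundary for $x_j$. This feedback produces many labelings that tend to agree with their own votes. For cubes on a grid, in contrast, the labels can be decoded one after another from the errors and a little side information.

\paradot{Related ideas}
Labelings of zero loss are fixed points of the majority rule. These have been counted and described in one dimension \cite{AFK88,Mor94}. Our decoding argument is akin to the feedback bounds for Boolean networks \cite{ARS17}. In spin glasses such labelings are called metastable states \cite{BM80,ADLO19}, and in random graphs friendly partitions \cite{FKN22,DGZ23,MSS24}. Those works obtain sharp results at or near zero loss for independent edges. We work at positive loss, but with the strongly dependent edges of a geometric graph in fixed dimension.

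Our Fourier estimate and our pairing of nearby points come from geometric discrepancy theory \cite{Mat99}. Finding a nearly integral point by maximizing a random linear function is in the spirit of \cite{ES18}, and the rounding step is that of \cite{Sri01}. Two-part MDL is known to be inconsistent for classification \cite{GL07}. It overfits on a specially constructed list of classifiers, whereas Theorem \ref{thmIncons} shows underfitting with a standard classifier and uniform inputs.

\paradot{Contents}
Section \ref{secSetup} fixes notation and Section \ref{secGrid} treats grids. Section \ref{secIsing} gives a matrix criterion for a large rank, which Section \ref{secRand} verifies for random inputs. Section \ref{secIncons} deduces inconsistency and Section \ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Loss Rank Principle for kNN}\label{secSetup}

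\paradot{Setup and notation}
The inputs $x_1,\dots,x_n$ are distinct, the labels are $y\in\{\pm1\}^n$, and $k\ge3$ is always odd. Let $\N_k(x)$ be the indices of the $k$ inputs nearest to $x$, with distance ties broken by index. Put $S_i=\sum_{j\in\N_k(x_i)}y_j$ and $\sgn0=-1$. The fitted labels are
\[
 \hat y_i=\sgn S_i\quad\text{(kNN)},\qquad \hat y_i=\sgn(S_i-y_i)\quad\text{(kNN$'$)}.
\]
Define $\Loss_k(y)=\#\{i:y_i\ne\hat y_i\}$ and
\[
 \Rank_k(L)=\#\{y'\in\{\pm1\}^n:\Loss_k(y')\le L\},\qquad
 \LR_k=\log\Rank_k(\Loss_k(y)).
\]
LoRP selects any minimizer $\hat k$ of $\LR_k$. Where the two rules must be distinguished, a prime marks the quantities for kNN$'$. Every error of kNN is an error of kNN$'$, so
\begin{equation}\label{eqComp}
 \Rank'_k(L)\le\Rank_k(L).
\end{equation}
Logarithms are natural, and w.h.p.\ means with probability tending to one as $n\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

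\paradot{Standard facts}
We use the following repeatedly.
\begin{itemize}
\item[(F1)] $\sum_{j\le\ell n}\binom nj\le e^{nH(\ell)}$ for $\ell\le\frac12$.
\item[(F2)] If a set has probability at least $p$ and each of its elements has probability at most $e^{-s}$, then it has at least $pe^s$ elements.
\item[(F3)] Let events ${\cal E}_{k,n}$ satisfy $\P({\cal E}_{k,n})\le p_k$ with $\sum_kp_k<\infty$, and $\P({\cal E}_{k,n})\to0$ for each fixed $k$. Then w.h.p.\ none of them occurs.
\item[(F4)] In Euclidean $\R^d$, each index lies in at most $\gamma k$ of the sets $\N_k(x_i)$, where $\gamma$ depends only on $d$ (Stone's lemma, see \cite{DGL96}). On the grids below this holds with $\gamma=1$.
\end{itemize}
By (F4), if $k$ is fixed and the labels are independent, or independent in blocks of bounded size, then a sum over $i$ of bounded functions of the labels in $\N_k(x_i)$ has variance $O(n)$. We then say that the sum \emph{concentrates}.

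%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LoRP on Grids}\label{secGrid}

In this section the inputs are the $n=m^d$ sites of the torus $(\Z/m\Z)^d$, with $d$ fixed. The neighborhood of a site is the centered cube of odd side $w$, where $3\le w\le m$, so $k=w^d$. LoRP chooses among all such $w$. We first count labelings, then compare loss with risk.

\begin{theorem}[Loss rank on grids]\label{thmGrid}
Uniformly in $w$ and $\ell\in[0,\frac12]$, as $m\to\infty$,
\[
 H(\ell)-o(1)\;\le\;\frac{\log\Rank'_k(\ell n)}n\;\le\;\frac{\log\Rank_k(\ell n)}n
 \;\le\;H(\ell)+\frac{2\log w}w+\frac{2w}m .
\]
\end{theorem}

\paradot{Proof of the upper bound}
Let $h=w/2$ and $q=\lfloor(m-w)/h\rfloor$. On each line parallel to the first axis, record the sum of the labels in each block $[jh,(j+1)h)$, $0\le j<q$, and all labels at positions in $[qh,m)$. There are at most $w^{2m/w}e^{2w}$ possibilities for each of the $n/m$ lines. Record also the set of kNN errors. By (F1), it suffices to show that the record determines the labeling.

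Suppose $y\ne y'$ have the same record. On each line, extend the restriction of $y-y'$ to $[0,qh)$ by zero to $\Z$, and let $D(s)$ be its sum over positions less than $s$. Among all sites with $y_i\ne y'_i$, choose one whose first coordinate $i_1$ has the smallest residue modulo $h$.

Since $m-qh\ge w$, each line meeting the cube around $i$ contributes $D(i_1+h)-D(i_1-h)$ to $S_i(y)-S_i(y')$. Both terms vanish. Indeed, complete blocks sum to zero, and the positions in the remaining incomplete block have smaller residue than $i_1$. Thus $y$ and $y'$ have the same fitted label at $i$. They have the same error set, so $y_i=y'_i$, a contradiction.

\paradot{Proof of the lower bound}
Fix a small $\eps>0$ and $\ell\in[2\eps,\frac12]$. We show that, uniformly in $w$,
\[
 \log\Rank'_k(\ell n)\ge(1-\eps)nH(\ell-\eps)-o(n).
\]
This suffices, because the rank is at least one and is monotone in $\ell$.

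First draw independent labels with $\P(y_i=1)=\ell-\eps$. A fitted label is positive with probability at most $e^{-2\eps^2(k-1)}$, which is below $\eps/8$ for $w\ge w_0(\eps)$. With probability at least $\frac12$ there are then $(\ell-\eps)n+o(n)$ positive labels and at most $\eps n/2$ positive fitted labels. The loss is at most $\ell n$, and (F2) gives the claim.

Now fix $w<w_0$. Cover $n'\ge(1-\eps/2)n$ sites by congruent boxes of a fixed large side, at distance at least $w$ from each other. Label all other sites $-1$. Independently for each site in a box, clamp it to $+1$ with probability $\theta$, clamp it to $-1$ with probability $\theta$, and otherwise leave it free. Replacing all free labels by their kNN$'$ fits is a monotone map, so it has a least fixed point $Y$ \cite{Tar55}. The restrictions of $Y$ to the boxes are i.i.d.

Let $L(y)$ count the kNN$'$ errors inside the boxes. For $Y=y$ to hold, each error site must be clamped to $y_i$, and no other site may be clamped to $-y_i$. Hence
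\[
 \P(Y=y)\le\theta^{L(y)}(1-\theta)^{n'-L(y)}.
\]
The ratio $\E L(Y)/n'$ is continuous in $\theta$ and does not depend on $m$. It is $0$ at $\theta=0$. It is $\frac12$ at $\theta=\frac12$, because $\hat y_i$ does not depend on $y_i$. Choose $\theta$ so that it equals $p=\ell-\eps$. Then w.h.p.\ $L(Y)=pn'+o(n)$, and the total loss is at most $\ell n$. Since $-p\log\theta-(1-p)\log(1-\theta)\ge H(p)$, the claim follows from (F2).
\qed

\paradot{Loss and risk}
Let the observed labels be independent with $\P(y_i=1)=\eta(i/m)$, where $\eta$ is continuous on $(\R/\Z)^d$. The expected error rate on fresh labels is $\Risk_k=\frac1{2n}\sum_i(1-\hat y_i\E y_i)$. It is at least $\Risk^*-o(1)$, where $\Risk^*=\int\min(\eta,1-\eta)$ is the Bayes risk.

\begin{lemma}[Optimism of the loss]\label{lemOpt}
Let $\eps>0$. W.h.p.\ the inequality $\Risk_k\le\Loss_k(y)/n+\eps$ holds for kNN$'$ for all $w$, and for kNN for all $w$ above a constant depending on $\eps$.
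\end{lemma}

\paradot{Proof}
With $\xi_i=y_i-\E y_i$, the difference $\Risk_k-\Loss_k(y)/n$ equals $T_w=\frac1{2n}\sum_i\xi_i\hat y_i$. Cut the lines parallel to the first axis into segments of between $w/4$ and $(w+1)/2$ sites. Consider a segment of $g$ sites, and condition on the labels outside it. The segment lies in the neighborhood of each of its sites. So on it $\hat y_i=\phi_{i,s}(y_i)$, where $s$ is its label sum and $\phi_{i,s}$ is nonincreasing.

For each of the $g+1$ fixed values of $s$, the variables $\xi_i\phi_{i,s}(y_i)$ are independent, bounded by $2$ in modulus, and have nonpositive means. By Hoeffding's inequality, the sum of $\xi_i\hat y_i$ over the segment exceeds $\eps g$ with probability at most $p_w=we^{-\eps^2w/32}$.

Now $T_w$ is at most $\eps/2$ plus the fraction of sites in segments where this happens. Hence $\P(T_w>\eps)\le2p_w/\eps$, which is summable, and $\E T_w\le3\eps/4$ for large $w$. For kNN$'$ we have $\E T_w=0$ for all $w$. For fixed $w$ the sum concentrates, so (F3) applies.
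\qed

\begin{theorem}[Consistency on grids]\label{thmCons}\
\begin{itemize}
\item[(i)] For kNN$'$, every $d$ and every continuous $\eta$, we have $\Risk'_{\hat k}\to\Risk^*$ in probability.
\item[(ii)] For kNN, let $d=1$ and let $\eta$ be continuous, nonconstant, and equal to $\frac12$ on an interval. Then there are $K,c>0$ such that w.h.p.\ $\hat k\le K$ and $\Risk_{\hat k}\ge\Risk^*+c$.
\end{itemize}
\end{theorem}

\paradot{Proof}
(i) We may assume $\Risk^*<\frac12$, since otherwise $\eta\equiv\frac12$. Take $w\sim\sqrt m$. By continuity and Hoeffding's inequality, $\Loss'_k(y)/n$ has mean $\Risk^*+o(1)$, and its variance is $O(k/n)$. The upper bound of Theorem \ref{thmGrid} gives $\LR'_{\hat k}\le\LR'_k\le nH(\Risk^*)+o(n)$ w.h.p. The lower bound then forces $\Loss'_{\hat k}(y)/n\le\Risk^*+o(1)$. Apply Lemma \ref{lemOpt}.

(ii) Here $0<\Risk^*<\frac12$. For fixed $k$, $\Loss_k(y)/n$ converges in probability to $\ell_k=\int e_k(\eta)$. By exchangeability, $e_k(p)=\E\min(Z,k-Z)/k$ with $Z\sim{\rm Bin}(k,p)$. Jensen's inequality gives $e_k(p)\le\min(p,1-p)$, and Khintchine's gives $e_k(\frac12)\le\frac12-(8k)^{-1/2}$. Thus $H(\ell_k)\le H(\Risk^*)-c_1k^{-1/2}$ with $c_1>0$.

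For a large fixed $k$ this gain exceeds $2\log k/k$. So w.h.p.\ $\LR_k\le n(H(\Risk^*)-2c_2)$ for this $k$ and some $c_2>0$. On the other hand, Lemma \ref{lemOpt} and Theorem \ref{thmGrid} give a $K$ such that w.h.p.\ $\LR_k\ge n(H(\Risk^*)-c_2)$ for all $k>K$. Hence $\hat k\le K$. Finally, for each fixed $k$, $\Risk_k-\Risk^*$ converges in probability to
\[
 \int|2\eta-1|\;\P\big({\rm Bin}(k,\min(\eta,1-\eta))>k/2\big).
\]
This is positive, because $\eta\notin\{0,\frac12,1\}$ on some interval.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Counting Labelings with an Ising Model}\label{secIsing}

We next give a deterministic condition under which a voting matrix $A$ fits many more labelings than (F1) would suggest. On a subspace of small codimension, $A$ should look like the coupling matrix of a mean-field spin glass. We draw labels from the corresponding Ising model, move them into the subspace, and round.

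\begin{proposition}[Criterion for a large rank]\label{propCrit}
Let $\Lambda$ exceed a sufficiently large absolute constant, put $t=\Lambda^{-4}$ and $\delta=\Lambda^{-60}$, and let $n\ge n_0(\Lambda)$. Suppose that real $n\times n$ matrices $A,U,W$ and a subspace $V\subseteq\R^n$ satisfy:
\begin{itemize}
\item[(a)] $U$ is symmetric with zero diagonal, $|U_{ij}|\le\delta$, and $\sum_i|\sigma_i^2-1|\le\delta n$, where $\sigma_i^2=\sum_jU_{ij}^2$.
\item[(b)] $W$ is symmetric, $\|W\|\le\Lambda$, and $\|U-W\|_F^2\le\delta n$.
\item[(c)] $\codim V\le\delta n$, and $\|(A-W)z\|^2\le\delta\|z\|^2$ for $z\in V$.
\item[(d)] If $z\in[-1,1]^n$ has at most $\codim V$ coordinates in $(-1,1)$, then these can be rounded to give $y'\in\{\pm1\}^n$ with $\|A(y'-z)\|^2\le\delta n$.
\end{itemize}
Then at least $2^ne^{-0.27t^2n}$ labelings $y'$ satisfy
\begin{equation}\label{eqGood}
 \#\{i:y'_i(Ay')_i\le0\}\le(\tfrac12-0.39t)n .
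\end{equation}
\end{proposition}

\paradot{Proof}
The letter $C$ denotes absolute constants. In this proof $o(1)$ refers to $\Lambda\to\infty$, uniformly in everything else.

\emph{Step 1: the measure.}
Let $Q(y)=\sum_{i<j}W_{ij}y_iy_j$ and $\mu_s(y)\propto e^{sQ(y)}$, for $0\le s\le t$. Equivalently, $\mu_s(y)\propto e^{\langle y,Jy\rangle/2}$ with $J=s(W+\Lambda I)$. Here $J\succeq0$ and $\|J\|\le2\Lambda^{-3}\le\frac12$.

By \cite[Thm.1]{EKZ22}, if $0\preceq J\prec I$, then every measure on $\{\pm1\}^n$ proportional to $e^{\langle y,Jy\rangle/2+\langle v,y\rangle}$ satisfies
\[
 (1-\|J\|)\Var\phi\le\sum_i\E\Var(\phi\mid y_{-i})\qquad\text{for all }\phi .
\]
So $\langle v,y\rangle$ has variance at most $2\|v\|^2$ under every linear exponential tilt of $\mu_s$. Since $\mu_s$ is centered, for every vector $v$ and matrix $M$ we get
\begin{equation}\label{eqSubg}
 \E_se^{\langle v,y\rangle}\le e^{\|v\|^2},\qquad \E_s\|My\|^2\le2\|M\|_F^2 .
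\end{equation}
Put $h_i=\sum_{j\ne i}W_{ij}y_j$ and $u=Uy$. Neither $h_i$ nor $u_i$ depends on $y_i$, and $\E_s[y_i\mid y_{-i}]=\tanh(sh_i)$. We have $\Var Q\le2\E_s\|h\|^2\le8\Lambda^2n$. By (b) and \eqref{eqSubg},
\begin{equation}\label{eqClose}
 \E_s\|h-u\|^2\le2\delta n,\qquad\E_s\|Wy-u\|^2\le2\delta n .
\end{equation}

\emph{Step 2: the fields are nearly Gaussian.}
We use the Gaussian decomposition into product measures, as in \cite{BB19}. Let $g=Jy+J^{1/2}G$, with $G$ an independent standard Gaussian vector. The joint density of $y$ and $x=J^{1/2}y+G$ is proportional to $e^{\langle J^{1/2}x,y\rangle-\|x\|^2/2}$. So, given $g$, the $y_j$ are independent with means $\tanh g_j$. By \eqref{eqSubg}, $\E g_j^2\le C\Lambda^{-3}$ and $\E g_j^4\le C\Lambda^{-6}$.

Given $g$, the variable $u_i$ has mean $a_i$ and variance $\nu_i$, where
\[
 a=W\tanh g+\E[(U-W)y\mid g],\qquad \nu_i=\sigma_i^2-\sum_jU_{ij}^2\tanh^2g_j .
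\]
Thus $\E\|a\|^2\le Cn/\Lambda$. All but $\sqrt\delta\,n$ indices satisfy $|\sigma_i^2-1|\le\sqrt\delta$, and for these $\E(\sigma_i^2-\nu_i)^2\le C\Lambda^{-6}$.

Let $\iota$ be an independent uniform index. Then $a_\iota\to0$ and $\nu_\iota\to1$ in probability, and $\P(\nu_\iota<\frac12)\le C\Lambda^{-6}$. When $\nu_i\ge\frac12$, the Berry--Esseen theorem puts the conditional law of $u_i$ within Kolmogorov distance $C\delta$ of $N(a_i,\nu_i)$. Consequently
\begin{equation}\label{eqCLT}
 u_\iota\to N(0,1)\text{ in law},\qquad \E u_\iota^2\le1+o(1),\qquad
 \P(|u_\iota|\le2\Lambda^{-5})\le C\Lambda^{-5}.
\end{equation}
By \eqref{eqClose}, the first two statements also hold for $h_\iota$.

\emph{Step 3: entropy.}
The function $x\tanh(sx)/s$ lies between $0$ and $x^2$, and tends to $x^2$ locally uniformly as $s\to0$. Hence
\[
 \E_sQ=\tfrac n2\E[h_\iota\tanh(sh_\iota)]=(\tfrac12+o(1))sn,\qquad
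 \log\E_0e^{tQ}=\int_0^t\E_sQ\,ds=(\tfrac14+o(1))t^2n .
\]
From now on $y\sim\mu_t$. Chebyshev's inequality for $Q$ shows that w.h.p.
\begin{equation}\label{eqAtom}
 \mu_t(y)\le2^{-n}e^{0.26t^2n}.
\end{equation}

\emph{Step 4: agreement with the vote.}
By \eqref{eqClose}, \eqref{eqCLT} and uniform integrability,
\[
 \E[y_\iota\sgn u_\iota]=\E[\tanh(th_\iota)\sgn u_\iota]=(\sqrt{2/\pi}+o(1))\,t .
\]
Let $L(y)=\#\{i:y_i(Wy)_i\le\Lambda^{-5}\}$. An index counted here has $y_i\ne\sgn u_i$, or $|u_i|\le2\Lambda^{-5}$, or $|(Wy)_i-u_i|\ge\Lambda^{-5}$. For $i=\iota$, the last two events have probability $o(t)$. Since $1/\sqrt{2\pi}>0.398$, we get $\E L\le(\frac12-0.398t)n$. By Markov's inequality, with probability at least $0.006t$,
\begin{equation}\label{eqMargin}
 L(y)\le(\tfrac12-0.395t)n .
\end{equation}

\emph{Step 5: moving into $V$.}
Let $z$ be a vertex of $V\cap[-1,1]^n$ maximizing $\langle y,z\rangle$. It has at most $\codim V$ coordinates in $(-1,1)$. By linear programming duality, $\langle y,z\rangle=\min_{x\in V^\perp}\|y-x\|_1$. Clipping $x_i$ to $[-1,1]$ gives the number $\frac12\int_{-1}^1\sgn(x_i-b)\,db$ and does not increase $|y_i-x_i|$. Therefore
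\[
 \|y-z\|_1=n-\langle y,z\rangle\le\max_{x\in V^\perp+\R{\bf1}}\langle y,\sgn x\rangle .
\]
The sign patterns of a vector space have VC dimension at most its dimension. By Sauer's lemma, at most $e^{nH(2\delta)}$ patterns occur on the right. By \eqref{eqSubg}, each inner product exceeds $\delta^{1/3}n$ with probability at most $e^{-\delta^{2/3}n/4}$. Since $H(2\delta)=o(\delta^{2/3})$, w.h.p.
\begin{equation}\label{eqNear}
 \|y-z\|_1\le\delta^{1/3}n=\Lambda^{-20}n .
\end{equation}

\emph{Step 6: rounding and counting.}
For large $n$, (F2) gives at least $0.005t\,2^ne^{-0.26t^2n}$ labelings $y$ satisfying \eqref{eqAtom}--\eqref{eqNear}. For each, round $z$ to $y'$ by (d). Then
\[
 \|Ay'-Wy\|\le\|A(y'-z)\|+\|(A-W)z\|+\Lambda\|z-y\|\le C\Lambda^{-9}\sqrt n .
\]
So at most $C\Lambda^{-8}n=o(t)n$ coordinates of $Ay'-Wy$ exceed $\Lambda^{-5}$ in modulus, and \eqref{eqMargin} implies \eqref{eqGood}. Also, $y$ and $y'$ differ in at most $\delta n+\frac12\Lambda^{-20}n\le\Lambda^{-20}n$ places. Each $y'$ therefore arises from at most $e^{nH(\Lambda^{-20})}=e^{o(t^2)n}$ labelings $y$.
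\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Loss Rank for Random Inputs}\label{secRand}

From now on the $x_i$ are independent and uniform on $[0,1]^d$, and neighbors are Euclidean. We verify the criterion by splitting the indicator of a ball into low and high frequencies.

\begin{theorem}[Loss rank for random inputs]\label{thmRand}
There is a $d_0$ such that the following holds for every $d\ge d_0$. Put $t=d^{-1/75}$ and $\theta_0=\frac12-0.38t$. There are $k_0$ and $\kappa>0$ such that w.h.p., for all odd $k$ with $k_0\le k\le\kappa n$,
\[
 \log\Rank_k(\theta_0n)\ge\log\Rank'_k(\theta_0n)\ge n\big(H(\theta_0)+0.01t^2\big).
\]
\end{theorem}

We need a special case of the noncommutative Rosenthal inequality \cite{JX08}, which has a short proof.

\begin{lemma}[Moments of a sample covariance]\label{lemRos}
Let $f_1,\dots,f_m$ be bounded i.i.d.\ vectors in a Hilbert space, $T=\sum_if_i\otimes f_i$, and $q\ge2$ an integer. Then
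$\E\tr T^q\le C_q\big(\tr(\E T)^q+m\E\|f_1\|^{2q}\big)$, with $C_q$ depending only on $q$.
\end{lemma}

\paradot{Proof}
We have $\tr T^q=\sum_i\langle f_i,T^{q-1}f_i\rangle$. Write $T=T_i+f_i\otimes f_i$ and expand the $i$th summand into $2^{q-1}$ terms. Each is a product of factors $\langle f_i,T_i^jf_i\rangle$. By H\"older's inequality for the spectral measure, a term containing $l$ copies of $f_i\otimes f_i$ is at most
\[
 \|f_i\|^{2l}\langle f_i,T_i^{q-1-l}f_i\rangle\le\|f_i\|^{2q}+\langle f_i,T_i^{q-1}f_i\rangle .
\]
Since $T_i$ is independent of $f_i$ and $0\preceq T_i\preceq T$, H\"older's inequality for traces gives
\[
 \E\tr T^q\le2^{q-1}\Big(m\E\|f_1\|^{2q}+(\tr(\E T)^q)^{1/q}(\E\tr T^q)^{1-1/q}\Big).
\]
Young's inequality completes the proof.
\qed

\paradot{Proof of Theorem \ref{thmRand}}
Take $\Lambda=d^{1/300}$, so that $t=\Lambda^{-4}$ and $\delta=d^{-1/5}$. We fix a large $d$, then a small $\kappa$ and a large $k_0$, and then let $n\to\infty$. Constants $C$ are absolute, while $C_d,c_d>0$ may depend on $d$. Call an event \emph{rare} if its probability is at most $C_dk^{-2}$. Since $k\le n$, events of probability $2e^{-c_dn}$ are rare.

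\emph{Step 1: frequencies.}
Let $v_d$ be the volume of the unit ball, and define $r$ and $R$ by
\[
 nv_dr^d=k,\qquad v_dR^d=n/d .
\]
By the choice of $\kappa$ and $k_0$, the radius $r$ is as small, and $rR=(k/(dv_d^2))^{1/d}$ as large, as we wish. Let $b$ be the indicator of the centered ball of radius $r$ on the torus $(\R/\Z)^d$. The standard Bessel asymptotics give, for $\xi\in\Z^d$ with $|\xi|\ge R$,
\[
 \hat b(\xi)=\Big(\frac r{|\xi|}\Big)^{d/2}J_{d/2}(2\pi r|\xi|)
 =\frac{r^{(d-1)/2}}{\pi|\xi|^{(d+1)/2}}
 \Big[\cos\big(2\pi r|\xi|-\tfrac{d+1}4\pi\big)+O_d\Big(\frac1{r|\xi|}\Big)\Big].
\]
The cosine varies by $O_d(r)$ on a unit cube. So comparison with an integral shows that $\sum_{|\xi|>2R}|\hat b(\xi)|^2\sim dv_dr^{d-1}/(4\pi^2R)$ as $r\to0$ and $rR\to\infty$.

Fix a smooth radial $\chi:\R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes beyond radius $2^{1/d}$. Define $b_0$ by $\hat b_0(\xi)=\chi(\xi/R)\hat b(\xi)$, and put
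\[
 \psi=b-b_0,\qquad\tau^2=n\|\psi\|_2^2 .
\]
By Poisson summation, $|b_0|$ is bounded by the $L^1(\R^d)$ norm of the Fourier transform of $\chi$. Thus $|b_0|,|\psi|\le C_d$. The estimates for $\hat b$ give
\begin{equation}\label{eqTau}
 \tau^2\ge\frac{dk}{50\,rR}\ge c_dk^{1-1/d},\qquad
 n^2\max_\xi|\hat\psi(\xi)|^2\le\frac{n^2r^{d-1}}{R^{d+1}}=\frac{dk}{rR}\le50\tau^2 .
\end{equation}
The constant $50$ does not depend on $d$, although only about $2n/d$ frequencies have been altered. This is what makes high dimension useful.

\emph{Step 2: condition (a).}
Let $U_{ij}=\psi(x_i-x_j)/\tau$ for $i\ne j$, and $U_{ii}=0$. Then $|U_{ij}|\le C_d/\tau\le\delta$. Given $x_i$, the variable $\sigma_i^2$ is a sum of independent terms in $[0,C_d/\tau^2]$ with total mean $1-1/n$. By Bernstein's inequality and \eqref{eqTau},
\[
 \E\sigma_i^{400}\le2,\qquad\E|\sigma_i^2-1|^6\le C_d(\tau^{-6}+n^{-6})\le C_dk^{-2}.
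\]
By Jensen's and Markov's inequalities, outside a rare event
\begin{equation}\label{eqRows}
 \sum_i|\sigma_i^2-1|\le n/d .
\end{equation}

\emph{Step 3: condition (b).}
We first show that $\E\tr U^{400}\le Cn$. Let $P$ be a diagonal matrix with independent fair $0/1$ entries. Then $U=4\E_P[PU(I-P)]$. By convexity of Schatten norms, it suffices to show $\E\tr(K^\top K)^{200}\le Cn$ for every submatrix $K$ of $U$ with disjoint row and column index sets.

Condition on the inputs that index the columns. The rows of $K$ are then i.i.d., with norms at most $\sigma_i$. The conditional mean of $K^\top K$ is a multiple, at most one, of the Gram matrix $\Gamma$ of the unit vectors $f_j=\psi(\cdot-x_j)/\|\psi\|_2\in L^2$, where $j$ runs over the columns. Lemma \ref{lemRos} gives $\E\tr(K^\top K)^{200}\le C(\E\tr\Gamma^{200}+n)$.

Now $\Gamma$ has the same nonzero eigenvalues as $\sum_jf_j\otimes f_j$. The operator $n\E[f_j\otimes f_j]$ has trace $n$, and its eigenvalues $n^2|\hat\psi(\xi)|^2/\tau^2$ are at most $50$. A second application of Lemma \ref{lemRos} gives $\E\tr\Gamma^{200}\le Cn$, as required.

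Obtain $W$ from $U$ by replacing all eigenvalues of modulus above $\Lambda$ by zero. The expectations of ${\rm rank}(U-W)$ and of $\|U-W\|_F^2$ are at most $C\Lambda^{-398}n\le n/(3d)$. In particular $\E\|W\|_F^2\ge n-1-n/(3d)$. Moving one input changes $U$ by a matrix of rank at most two. By interlacing, this changes ${\rm rank}(U-W)$ by at most $4$ and $\|W\|_F^2$ by at most $8\Lambda^2$. McDiarmid's inequality shows that, outside a rare event,
\[
 {\rm rank}(U-W)\le n/d,\qquad\|W\|_F^2\ge n-n/d .
\]
With \eqref{eqRows}, this gives $\|U-W\|_F^2=\|U\|_F^2-\|W\|_F^2\le2n/d$.

\emph{Step 4: the voting matrix.}
Let $B_{ij}=b(x_i-x_j)$ for $i\ne j$, $B_{ii}=0$, and $\deg_i=\sum_jB_{ij}$. Let $\rho_{ij}$ be the torus distance between $x_i$ and $x_j$, and $\omega_{ij}$ the volume of the symmetric difference of their $r$-balls. Since $v_{d-1}\le\sqrt d\,v_d$,
\begin{equation}\label{eqOmega}
 n\omega_{ij}\le2nv_{d-1}r^{d-1}\rho_{ij}\le2\sqrt d\,(k/r)\rho_{ij}.
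\end{equation}
With ${\bf e}_i$ the coordinate vectors and an empty maximum read as zero, put
\[
 \Delta_i=|\deg_i-k|+\max_{j\ne i:\,\rho_{ij}\le2r}\big(\|B({\bf e}_i-{\bf e}_j)\|^2-2n\omega_{ij}\big)_+ .
\]
Then, for all $i\ne j$,
\begin{equation}\label{eqPair}
 \|B({\bf e}_i-{\bf e}_j)\|^2\le2n\omega_{ij}+\Delta_i+\Delta_j ,
\end{equation}
because for $\rho_{ij}>2r$ the left side is $\deg_i+\deg_j$ and $n\omega_{ij}=2k$.

Given $x_i$ and $x_j$, the left side of \eqref{eqPair} is at most $2$ plus a ${\rm Bin}(n-2,\omega_{ij})$ variable. That variable exceeds $2n\omega_{ij}+s$ with probability at most $e^{-s}$. So the maximum in $\Delta_i$ exceeds $2+s$ with probability at most $2^dke^{-s}$. As $\deg_i\sim{\rm Bin}(n-1,k/n)$, we obtain $\E\Delta_i^{12}\le C_dk^6$. Hence, outside a rare event,
\begin{equation}\label{eqDelta}
 \sum_i\Delta_i\le nk^{2/3}.
\end{equation}

Call $i$ \emph{interior} if $x_i$ is farther than $r$ from the boundary of the cube. For interior $i$, let row $i$ of $\tau A$ be the indicator of $\N_k(x_i)\setminus\{i\}$. Let the other rows of $\tau A$ be those of $B$. Put $F=\tau A-B$. In an interior row, both $\tau A$ and $B$ indicate an initial segment of the other inputs ordered by distance. They therefore differ in $|\deg_i-k+1|$ places, and $\|F\|_F^2\le2nk^{2/3}$.

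\emph{Step 5: condition (c).}
The matrix $B_0=(b_0(x_i-x_j))_{i,j}$ has rank at most the number of lattice points of norm at most $2^{1/d}R$. For large $n$ this is at most $3n/d$. At most $2nk^{2/3-4/5}\le n/d$ singular values of $F$ exceed $k^{2/5}$. Let $V$ consist of the vectors in $\ker B_0\cap\ker(U-W)$ orthogonal to the corresponding right singular vectors. Then $\codim V\le5n/d$. Moreover
\[
 \tau(A-W)=F+B_0+\tau(U-W)-b_0(0)I .
\]
So the norm of $A-W$ on $V$ is at most $(k^{2/5}+C_d)/\tau$, which is below $\sqrt\delta$ by \eqref{eqTau}.

\emph{Step 6: condition (d).}
Let $z$ have $N\le5n/d$ fractional coordinates, that is, coordinates in $(-1,1)$. While $l\ge2$ of them remain, choose two, $i$ and $j$, with $\rho_{ij}\le2\sqrt d\,l^{-1/d}$. Such a pair exists: divide the cube into $q^d$ equal subcubes, with $q$ maximal subject to $q^d<l$. Add $\zeta({\bf e}_i-{\bf e}_j)$ to the current vector. Here $\zeta$ has conditional mean zero and takes the two extreme values that keep the vector in $[-1,1]^n$. At least one coordinate reaches $\pm1$. If a single fractional coordinate is left at the end, round it without bias. Call the result $y'$.

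The increments are martingale differences, and $|\zeta|\le2$. For each coordinate, the expected sum of its squared increments is at most $1$. This gives $\E\|F(y'-z)\|^2\le2\|F\|_F^2$. By \eqref{eqOmega}--\eqref{eqDelta} it also gives
\[
 \E\|B(y'-z)\|^2\le32\,\frac{dk}r\sum_{l=2}^Nl^{-1/d}+\sum_i\Delta_i+n
 \le64\,\frac{dk}r\,N^{1-1/d}+2nk^{2/3},
\]
where the term $n$ covers the last coordinate. Since $v_d^{1/d}\ge2/\sqrt d$,
\[
 N^{1-1/d}\le\frac{5n}{d\,v_d^{1/d}R}\le\frac{3n}{\sqrt d\,R}.
\]
Now \eqref{eqTau} yields
\[
 \E\|A(y'-z)\|^2\le Cn\big(d^{-1/2}+k^{2/3}/\tau^2\big)\le\delta n .
\]
So some outcome $y'$ satisfies (d).

\emph{Step 7: all $k$ at once.}
For small $\kappa$, w.h.p.\ at most $n/d$ indices are non-interior, simultaneously for all $k\le\kappa n$. At an interior index, $y'_i(Ay')_i>0$ implies that kNN$'$ makes no error. Let $L_k$ be the least $L$ with $\Rank'_k(L)\ge2^ne^{-0.27t^2n}$. On this one common event, and outside a rare event, Proposition \ref{propCrit} gives
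\[
 L_k\le(\tfrac12-0.39t)n+n/d\le(\tfrac12-0.385t)n .
\]
For $k_0$ and $n$ large, this has probability at least $\frac12$.

By (F4), moving one input changes the loss of every labeling, and hence $L_k$, by at most $2\gamma k$. For fixed $k$, the Efron--Stein inequality gives $\Var L_k=O(n)$, so w.h.p.\ $L_k\le\theta_0n$. By (F3), w.h.p.\ this holds for all $k_0\le k\le\kappa n$. Finally,
\[
 H(\theta_0)\le\log2-2(0.38t)^2\le\log2-0.28t^2,
\]
and the theorem follows with \eqref{eqComp}.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inconsistency of LoRP}\label{secIncons}

Theorem \ref{thmRand} charges every intermediate $k$ a penalty of order $n$, while the global majority vote $k=n$ pays only $\log2$. We show that bounded $k$ also pay a penalty of order $n$, and then conclude.

For either rule, let $e_k(\theta)$ be the probability of an error at a given input when the labels are i.i.d.\ with $\P(y_i=1)=\theta$. This polynomial does not depend on the inputs. It vanishes at $0$ and $1$ and is positive at $\frac12$, so its second derivative has finitely many zeros.

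\begin{lemma}[Bounded $k$]\label{lemSmall}
Fix $d$, $k$, one of the two rules, and $\theta\in(0,\frac12)$ with $e_k''(\theta)\ne0$. There is an $\eps_k>0$ such that, for large $n$ and any distinct inputs in $\R^d$, the logarithm of the rank at loss $(e_k(\theta)-\eps_k)n$ is at least $n(H(\theta)+\eps_k)$.
\end{lemma}

\paradot{Proof}
Let $\Phi(p_1,\dots,p_n)$ be the expected loss for independent labels with $\P(y_i=1)=p_i$. It is multilinear, so at $(\theta,\dots,\theta)$ we have $\sum_{i\ne j}\partial_i\partial_j\Phi=ne_k''(\theta)$. By (F4), only $O(n)$ terms are nonzero and each is $O(1)$. Hence a linear number of pairs have $|\partial_i\partial_j\Phi|$ bounded away from zero. Each such pair lies in a common neighborhood. By (F4) again, we can greedily keep a linear number of them so that no neighborhood meets two kept pairs.

For small $s>0$, give each label probability $\theta+s^{3/2}$ of being positive. Within each kept pair, give the two indicators of positivity covariance $\pm s$, with sign opposite to that of $\partial_i\partial_j\Phi$. Let distinct pairs and all other labels be independent. Each term of the loss involves at most one kept pair. So, for some $c>0$, the expected loss is at most $n(e_k(\theta)-cs+O(s^{3/2}))$. The mutual information within a pair is $O(s^2)$, so the entropy is at least $n(H(\theta)+cs^{3/2}-O(s^2))$. Fix a small $s$. The loss and the log-probability both concentrate, and (F2) gives the claim.
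\qed

\begin{theorem}[Inconsistency]\label{thmIncons}
For every $d\ge d_0$ there are $\theta\in(0,\frac12)$ and $\alpha>0$ with the following property. Let $(x_i,y_i)$ be i.i.d., with $x_i$ uniform on $[0,1]^d$ and $\P(y_i=1\mid x_i)=\eta(x_i)$. Suppose that $\eta=\theta$ outside a set $G$ of volume at most $\alpha$. For odd $n$, let LoRP choose $\hat k$ from $\{3,5,\dots,n\}$, using either kNN or kNN$'$. Then w.h.p.\ the $\hat k$ nearest neighbor classifier equals $-1$ on all of $[0,1]^d$.

In particular, if $\eta>\frac12$ on a set of positive volume, the excess risk converges in probability to $\int(2\eta-1)_+>0$. Such an $\eta$ can be chosen infinitely differentiable.
\end{theorem}

\paradot{Proof}
Take $t,\theta_0,k_0,\kappa$ from Theorem \ref{thmRand}. Choose $\theta\in(\theta_0,\frac12)$ with $H(\theta)\le H(\theta_0)+0.005t^2$, avoiding the countably many zeros of the $e_k''$ for both rules. Put $\eps=(\theta-\theta_0)/4$ and $\beta=(\frac12-\theta)/2$. Choose $k_1\ge k_0$ with $e^{-2\beta^2k_1}\le\eps/2$. The constant $\alpha$ is chosen last, sufficiently small.

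Couple $y$ with i.i.d.\ labels $y^\circ$ of parameter $\theta$, independent of the inputs, so that $y_i=y_i^\circ$ whenever $x_i\notin G$. W.h.p.\ at most $2\alpha n$ inputs lie in $G$, and the fraction of positive $y_i$ is within $3\alpha$ of $\theta$. Under either rule, a positive prediction at $x$ requires that $\N_k(x)$ contain
\begin{equation}\label{eqAlt}
 \text{at least $(\theta+\beta)k$ indices with $y^\circ_j=1$,\quad or at least $\beta k$ with $x_j\in G$.}
\end{equation}
Given the inputs, the first alternative has probability at most $e^{-2\beta^2k}$.

\emph{The range $k<k_1$.}
By (F4), the losses on $y$ and $y^\circ$ differ by at most $2\gamma k\alpha n$. The latter concentrates at $ne_k(\theta)$. For small $\alpha$, the observed loss is thus w.h.p.\ at least $(e_k(\theta)-\eps_k)n$. Lemma \ref{lemSmall} gives $\LR_k\ge n(H(\theta)+\eps_k)$.

\emph{The range $k_1\le k\le\kappa n$.}
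The number of inputs satisfying the first alternative of \eqref{eqAlt} has mean at most $ne^{-2\beta^2k}\le\eps n/2$, and it concentrates for fixed $k$. By Markov's inequality and (F3), w.h.p.\ it is at most $\eps n$ for all $k\ge k_1$. By (F4), at most $2\gamma\alpha n/\beta\le\eps n$ inputs satisfy the second alternative. Every other positive label is an error, so the observed loss is at least $(\theta-3\alpha-2\eps)n\ge\theta_0n$. Theorem \ref{thmRand} gives $\LR_k\ge n(H(\theta)+0.005t^2)$.

\emph{The candidate $k=n$.}
The kNN loss of any labeling is now the size of its smaller class. Under both rules the observed loss is at most $(\theta+3\alpha)n$. By (F1) and \eqref{eqComp},
\[
 \LR_n\le nH(\theta+3\alpha)+\log2 .
\]
For small $\alpha$ and large $n$, this is below all the preceding bounds. Hence w.h.p.\ $\hat k>\kappa n$.

\emph{The selected classifier.}
If $2\alpha<\beta\kappa$, the second alternative of \eqref{eqAlt} is impossible for $k>\kappa n$. The order of the inputs by distance from $x$ is determined by the position of $x$ relative to the $\binom n2$ bisecting hyperplanes. So only polynomially many sets $\N_k(x)$ occur. By a union bound, w.h.p.\ none of those with $k>\kappa n$ satisfies the first alternative. All predictions are therefore negative.
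\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Outlook}\label{secConc}

On grids, removing each point's own vote makes LoRP a consistent way to choose $k$. For random Euclidean inputs in high dimension this repair does not suffice. The rank counts finely balanced labelings that look nothing like the data, and there are enough of them to outweigh a fixed improvement in risk.

\paradot{Low dimensions}
The $d_0$ given by our proof is enormous, and the excess risk is small. Theorem \ref{thmIncons} refutes universal consistency, but does not measure the effect at practical sample sizes. We do not know whether a bound like that of Theorem \ref{thmRand} holds already for $d=2$.

\paradot{Low noise}
We counted labelings with error rate slightly below $\frac12$. It remains open whether the Euclidean kNN rule has $e^{cn}$ exact fixed points for $1\ll k\ll n$, with $c>0$ independent of $k$. Theorem \ref{thmGrid} excludes this for cubes on a grid.

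\section*{Appendix: List of Abbreviations and Notations}
LoRP = Loss Rank Principle.\\
kNN, kNN$'$ = $k$ nearest neighbor vote with and without the point's own label.\\
w.h.p.\ = with probability tending to one as $n\to\infty$.\\
$\N_k(x)$ = indices of the $k$ inputs nearest to $x$.\\
$\Rank_k(L)$ = number of labelings with at most $L$ errors.\\
$\LR_k$ = logarithm of the rank at the observed loss.\\
$\eta$ = probability of a positive label.\\
$\Risk^*$ = Bayes risk.\\
$H(p)=-p\log p-(1-p)\log(1-p)$.\\
$v_d$ = volume of the unit ball in $\R^d$.

\end{document}
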